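\documentclass[USenglish]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Triangulating a Simple Polygon with Optimal Work, Span,\\ and Cache Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic cache-oblivious algorithm that triangulates a simple polygon, given by its $n$ vertices in boundary order, with $O(n)$ work, $O(\log n)$ span, and $O(1+n/B)$ serial cache misses. It runs in the binary fork-join model without atomic instructions or races. Here $B$ is the block size, and the cache bound assumes a cache of size $M\ge B^{1+\tau}$ for a fixed $\tau>0$. All three bounds are optimal. A sequential variant that knows $B$ performs $O(1+n/B)$ I/Os for every $M\ge 2B$. This answers the question of Arge, Vengroff, and Vitter of whether a simple polygon can be triangulated in a linear number of I/Os.
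\end{abstract}

\section{Introduction}

Triangulating a simple polygon with $n$ vertices is a basic task of computational geometry, and the first step of many algorithms for shortest paths, visibility, and rendering. Its serial complexity fell from $O(n\log n)$~\cite{GJPT} to $O(n\log\log n)$~\cite{TVW}, and then to $O(n)$ in the work of Chazelle~\cite{Chazelle}. Simpler linear-time algorithms were given by Amato, Goodrich, and Ramos~\cite{AGR}, using randomization, and recently by Dallant and Iacono~\cite{DI}. Chan~\cite{Chan} obtained the optimal deterministic bound for polygons with holes. On the parallel side, Clarkson, Cole, and Tarjan~\cite{CCT} gave a randomized algorithm with nearly linear work, and Goodrich~\cite{Goodrich} achieved $O(\log n)$ time and $O(n)$ work deterministically on the CRCW PRAM.

We ask whether triangulation is as cheap as a scan of the input when both synchronization and memory traffic are paid for. Our starting point is the result of Browne, Chowdhury, Tsai, and Zhu~\cite{BCTZ} that this is so for the convex hull of points sorted by $x$-coordinate. They propose simple polygons as the next class of inputs. We show that the order along a simple boundary is enough to compute the entire trapezoidal decomposition, and a triangulation, within the same bounds.

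In the \emph{binary fork-join} model, a thread may fork one child at a time, and forks and joins are properly nested. The \emph{work} of a computation is its number of instructions, and its \emph{span} is the length of its longest chain of dependent instructions. The \emph{binary-forking} model~\cite{BFGS} also offers an atomic test-and-set, which we do not use. Our parallel algorithms are \emph{race-free}: logically parallel instructions access the same word only if both read it. A word holds a coordinate or an $O(\log n)$-bit integer, and exact arithmetic has unit cost. Starting and joining $N$ threads takes $\Theta(\log N)$ span. A step-by-step simulation of Goodrich's algorithm therefore has span $O(\log^2 n)$, and it needs concurrent writes.

In the \emph{external memory} model~\cite{AV}, data moves between a cache of $M$ words and an unbounded memory in blocks of $B$ words, and the transfers (I/Os, or cache misses) are counted. A \emph{cache-oblivious} algorithm~\cite{FLPR} does not know $M$ or $B$. The \emph{serial cache complexity} of a fork-join algorithm is the number of misses in its depth-first execution on one processor with an ideal cache. As in~\cite{CR}, temporary arrays live on the execution stack. We call a cache \emph{tall} if $M\ge B^{1+\tau}$, where $\tau\in(0,1]$ is any constant fixed in advance.

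For triangulation in external memory, the best bound we know of is the sorting bound $O(\frac nB\log_{M/B}\frac nB)$ of Arge, Vengroff, and Vitter~\cite{AVV}. They asked whether a linear number of I/Os suffices when the vertices are given in boundary order.

\subparagraph*{[Our Contributions.]} The input is a simple polygon without holes, stored as an array of vertices in boundary order.
\begin{itemize}
\item We compute its trapezoidal decomposition (Theorem~\ref{thm:map}) and a triangulation (Theorem~\ref{thm:tri}) with $O(n)$ work, $O(\log n)$ span, and, for a tall cache, $O(1+n/B)$ serial cache misses. The algorithm is deterministic, race-free, and cache-oblivious. Each bound is needed just to write the output. To our knowledge, neither the span bound with linear work nor the cache bound was known before, even with randomization.
\item If $B$ is known and only I/Os are counted, the tall cache is unnecessary: $O(1+n/B)$ I/Os suffice for all $M\ge 2B$ (Theorem~\ref{thm:io}).
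\item The algorithms use neither planar separators nor an earlier linear-time triangulation algorithm. The main new tool is a method of ray shooting among polygonal chains that is based on tournaments and needs only a constant number of adaptive rounds (Theorem~\ref{thm:ray}).
\end{itemize}
The hidden constants depend on $\tau$ and are very large.

\section{An Optimal \texorpdfstring{$O(\log n)$}{O(log n)} Span Algorithm for the Trapezoidal Decomposition}\label{sec:map}

The outline of our algorithm is due to Chazelle~\cite{Chazelle}. A bottom-up phase stores a few vertical chords for each chain in a hierarchy of subchains, treating each chain as two-sided. A top-down phase then splits the polygon into smaller and smaller regions, each bounded by a constant number of boundary intervals. Versions of this outline appear in~\cite{Goodrich,AGR,DI}, and the idea of sampling subchains instead of edges is from~\cite{AGR}.

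The way we control the costs comes from Browne et al.~\cite{BCTZ}. Their recursion has polynomial fan-out, so the spans of its levels form a geometric series. Its searches have no locality, but they are so few that a tall cache pays for them. We arrange for \emph{all} the work at a subproblem of size $w$ to be of this kind: it is a small power of $w$, and it is done in $O(\log w)$ span.

The difficulty is that $O(\log w)$ span allows only a constant number of synchronized rounds. Sorted points split into subproblems separated by vertical lines, whereas the subchains of a polygon can spiral around each other. Chazelle and Goodrich locate points among such chains with planar separators, which we do not know how to find in so few rounds. We use only a table about \emph{triples} of subchains.

Algorithm~\ref{alg:map} gives the plan, in terms defined below. Small sets are always handled by brute force: a constant number of parallel loops, sums, and minima over tuples from a set of size $N$ takes polynomial work and $O(\log N)$ span without races. This includes sorting by comparing all pairs. In asymptotic bounds, logarithms are taken to be at least $1$.

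\begin{algorithm}[ht]
\small
\caption{Visibility map of a simple polygon}\label{alg:map}
\KwData{The vertices of a simple polygon $\Pi$ in boundary order}
\KwResult{The relevant positions of $\Pi$ in boundary order, each with its partner}
For each top-level piece in parallel, build the records of its children recursively and in parallel, then build its own record (Lemma~\ref{lem:record})\;
Call \textsc{Refine} on the inner side of $\Pi$. A call finds a skeleton of its region (Lemma~\ref{lem:outer}), recurses on the cells in parallel, and counts the relevant positions in each of its intervals\;
Go down the same recursion again, turning the counts into offsets and writing the output\;
\end{algorithm}

\subsection{Data Structure Invariants}

Let the polygon $\Pi$ have edges $e_0,\dots,e_{n-1}$ in counterclockwise order. Comparing points lexicographically amounts to a tiny shear $(x,y)\mapsto(x+\theta y,y)$, which preserves areas, orientations, and triangulations. So we assume that the vertices have distinct $x$-coordinates. Let $\delta>0$ be less than a third of the least difference between them. We call $x(v)-\delta$ and $x(v)+\delta$ the \emph{abscissae named by} the vertex $v$. We enclose everything in a large rectangle, the \emph{frame}.

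\textbf{Positions.} A \emph{position} is a point whose $x$-coordinate is an abscissa, lying on an edge of $\Pi$ or on the top or bottom edge of the frame, together with a direction, up or down. On the frame only the inward direction is allowed. The \emph{ray} of a position is the open half-line in its direction. The positions on an edge of $\Pi$ form its inner and outer \emph{sides}, each ordered along the edge. The first and last positions of a side of an edge are \emph{ports}.

A position is stored in $O(1)$ words, which include the indices and coordinates of its edge and of its naming vertex. Comparisons and orientation tests decide in constant time the order of two positions along a chain, whether a ray hits an edge, and which of two edges it hits first. The value of $\delta$ is never needed. There may be $\Theta(n^2)$ positions, and we never list them all.

\textbf{Pieces.} Let $\eta$ be the reciprocal of an integer with $10\eta\le\tau/(1+\tau)$, so that $\eta\le1/20$, and let $\varepsilon=\eta/10$. Put $\ell_0=1$ and $\ell_{i+1}=k_{i+1}\ell_i$, where $k_{i+1}=4\cdot2^{\lfloor\varepsilon\log_2\ell_i\rfloor}$. Then
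\begin{equation}\label{eq:k}
\max\{4,\ell_i^{\varepsilon}\}\le k_{i+1}\le4\ell_i^{\varepsilon}.
\end{equation}
For each $i$ with $\ell_i<n$, cut the edge sequence into \emph{pieces of level $i$} with $\ell_i$ edges each; the last may be shorter. A piece of level $i\ge1$ is a path made of at most $k_i$ pieces of level $i-1$, its \emph{children}. The numbers $\ell_i$ and the extreme vertices of $\Pi$ are computed at the start.

\textbf{Chords.} A \emph{scene} $\Sigma$ is a set of pieces of one level. For a position $u$ on $\Sigma$ or the frame, its \emph{partner} $\phi(u)$ is the position at which its ray first meets $\Sigma$ or the frame, directed back at $u$. Thus $\phi(\phi(u))=u$. We say that $u$ \emph{sees} any set containing $\phi(u)$, and we call $\{u,\phi(u)\}$ a \emph{chord}.

Suppose that the edges of $\Sigma$ at a vertex $v$ (one or two) all leave $v$ to the right. Let $e^+$ and $e^-$ be the edges of $\Sigma$ or the frame directly above and below $v$. The \emph{junction at $v$} consists of three chords. Two have abscissa $x(v)+\delta$, and join the upper edge at $v$ to $e^+$ and the lower edge at $v$ to $e^-$. The third joins $e^+$ to $e^-$ at $x(v)-\delta$. The definition is symmetric if the edges leave to the left.

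\textbf{Chambers.} An \emph{arc} is a nonempty interval of positions on one side of one piece of $\Sigma$, or on one edge of the frame. It is stored by its two ends. A \emph{chamber} is a scene together with a cyclic sequence of disjoint directed arcs, whose cyclically ordered union $U$ has the following properties.
\begin{enumerate}[label=(C\arabic*)]
\item $U$ is closed under $\phi$.
\item No two chords of $U$ interleave in the cyclic order.
\item Draw $U$ on a circle, so that its chords cut the disc into \emph{faces}. Every face has at most three chords, and if it has three, they form a junction.
\end{enumerate}
The faces and chords are the nodes and edges of the \emph{dual tree}. We assume that every piece of the scene carries an arc, since by (C1) the other pieces can be dropped.

\begin{lemma}\label{lem:chamber}
(a) The inner side of $\Pi$, in boundary order, satisfies (C1)--(C3) in the scene of all edges.

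(b) Let $\Sigma$ be a nonempty set of children of a piece $P$. All positions on $\Sigma$ and the frame form a chamber $\mathcal C(\Sigma)$ with $O(|\Sigma|)$ arcs. If $\Sigma$ consists of all children of $P$, then every interval on one side of $P$ that does not pass the leftmost vertex of $P$ is an interval of the cyclic order.
\end{lemma}

\begin{proof}
In (b), the components of $\Sigma$ are paths. From the leftmost vertex of each, draw a vertical \emph{cut} upward until it meets $\Sigma$ or the frame. A cut ends on the frame or on a component that reaches further left. So the resulting plane graph is connected, and the frame is its only cycle. Its bounded face is an open disc whose boundary walk visits each position once. This walk is the cyclic order. The arcs are the sides of the pieces and the two frame edges, split at the ends of the cuts. If $\Sigma$ forms the single path $P$, the walk leaves $P$ only at its leftmost vertex, which gives the last claim. In (a), the disc is the interior of $\Pi$.

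In both cases the chords are disjoint segments across the disc, which gives (C1) and (C2). For (C3), first ignore the cuts. No face crosses the vertical line at an abscissa. A face that touches no vertex of the scene is a trapezoid with at most two chords. A face that touches a vertex $v$ lies in the strip $|x-x(v)|<\delta$, and every edge not incident to $v$ either crosses this strip or misses it. If two edges leave $v$ in opposite directions, the faces above and below them have two chords each. Otherwise, one face at $v$ is bounded by the junction at $v$, and the wedge between the edges at $v$, if there is one, has one chord. Finally, a cut splits the face of a junction into faces with one and two chords.
\end{proof}

A \emph{skeleton} of a chamber is a set $S$ of chords, each joining two different arcs, that contains one or two chords for every pair of different arcs joined by some chord. Delete $S$ from the dual tree. For each component, the ends of all chords incident to its faces, including those in $S$, form a \emph{cell}. The ends of the arcs and of the chords in $S$ are \emph{marks}. A closed interval between two consecutive marks of an arc is a \emph{stretch}.

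\begin{lemma}\label{lem:cell}
A cell meets at most $12$ arcs, each in a stretch or a single mark, and it satisfies (C1)--(C3). Every stretch lies in exactly one cell. Two stretches lie in different cells if and only if they lie on opposite closed sides of a chord of $S$.
\end{lemma}

\begin{proof}
A cell is the intersection, over all $c\in S$, of the closed side of $c$ that contains its component. Since $c$ has at most one end in an arc $A$, a closed side of $c$ meets $A$ in nothing, in all of $A$, or in a prefix or suffix bounded by that end. So a cell meets $A$ in a stretch, a mark, or nothing. A stretch lies in exactly one closed side of each $c\in S$, namely the side of the face between its first two positions. This proves the claims about stretches. The dual tree of a cell is its component with pendant edges attached, so (C1)--(C3) are inherited.

Suppose that a cell meets $13$ arcs. Place a token on one position of the cell in each. We claim that some chord has at least three tokens strictly on each side. If not, direct each edge of the dual tree away from a side that has at most two. Some face then has all its edges directed toward it. It has at most three chords, each with at most two tokens at its ends and two behind it. This accounts for only $12$ tokens, which proves the claim.

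Let $c$ be such a chord. It joins different arcs $A$ and $A'$, since otherwise one of its sides would lie within one arc. Some $c'\in S$ also joins $A$ and $A'$, and it splits the positions outside $A\cup A'$ just as $c$ does. At most two tokens lie in $A\cup A'$, so $c'$ has tokens strictly on both sides. But the cell lies in one closed side of $c'$, a contradiction.
\end{proof}

Every piece $P$ of level $i\ge1$ has a \emph{record} that obeys three invariants.
\begin{enumerate}[align=left,label=\textbf{Invariant \arabic*},ref=\arabic*]
\item\label{inv:left} It holds the leftmost vertex of $P$.
\item\label{inv:skel} It holds the arcs and a skeleton $S(P)$ of the \emph{own chamber} of $P$, which is $\mathcal C(\Sigma)$ for the set $\Sigma$ of all children of $P$.
\item\label{inv:table} Let $a$ be a child of $P$ or a frame edge, and let $b,c$ be distinct children other than $a$. It holds a union $J(a;b,c)$ of $O(1)$ intervals of positions on $a$. In the scene formed by the pieces among $a,b,c$ alone, this set contains every position on $a$ that sees $b$ and none that sees $c$.
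\end{enumerate}
A record has $O(k_i^3)=O(\sqrt{\ell_i})$ words. The records of each level are kept in one array, in boundary order. A piece is \emph{ready} if it has level $0$, or if it has its record and its children are ready.

\begin{theorem}\label{thm:ray}
Let $P$ be a ready piece of level $i$, and let $m=\ell_i$. For any position $p$, we can find the first edge of $P$ hit by the ray of $p$, or learn that there is none, with $O(m^{3\eta})$ work and $O(\log m)$ span.
\end{theorem}

\begin{proof}
Let $k=k_i$. To \emph{probe} a child is to solve the same problem for that child. We show that $O(k^{2\eta})$ probes, made in $O(1)$ parallel rounds, include the child that is hit first. The nearest hit found is then the answer.

Take an integer $t$ with $4k^\eta\le t\le8k^\eta$. We maintain a set $K$ of children, initially all of them, such that the child hit first, if there is one, is in $K$ or has been probed. If $|K|\le2t^2$, we probe all of $K$ and stop. Otherwise we shrink $K$ as follows.

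\emph{Tournaments.} Let $u$ be a position on $a$, where $a$ is a member of $K$ or a frame edge. Define a tournament on $K\setminus\{a\}$: for $b$ preceding $c$ along $P$, let $b$ beat $c$ if $u\in J(a;b,c)$, and let $c$ beat $b$ otherwise. By Invariant~\ref{inv:table}, if $u$ sees one of $b,c$ in the scene of $a,b,c$, then that one wins. Let $N_u(c)$ be the set of pieces that beat $c$. For fixed $a$, the tournament depends only on the place of $u$ among $O(k^2)$ interval ends. So we can list a family $\mathcal F$ of $O(k^4)$ subsets of $K$, each of size at least $|K|/t$, that includes every set $N_u(c)$ of at least that size.

\emph{A hitting set.} We find a set $R\subseteq K$ of size $O(t^2)$ that meets every member of $\mathcal F$, using two-point sampling~\cite{CG}. Find a prime $q$ with $|K|\le q\le2|K|$, and regard $K$ as a subset of $\mathbb Z_q$. For random $\alpha,\beta\in\mathbb Z_q$, the values $\alpha s+\beta$ with $0\le s<2t^2$ are uniform and pairwise independent. The number of them in a given member of $\mathcal F$ has mean at least $t$, and its variance is at most its mean. By Chebyshev's inequality it is zero with probability at most $1/t$. Trying all $q^2$ pairs, we find a sample that misses at most a $1/t$ fraction of $\mathcal F$. We add its elements in $K$ to $R$ and repeat with the sets that were missed. After $O(1/\eta)$ repetitions none is left.

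\emph{Elimination.} Probe all of $R$ in parallel. Let $u$ be the position, directed back at $p$, where the ray of $p$ first meets $R$ or the frame, and let $a$ be the piece or frame edge that carries it. Replace $K$ by
\[
K'=\{c\in K\setminus R:\ |N_u(c)|<|K|/t\}.
\]
Suppose that the child $c$ hit first lies in $K\setminus R$. The open segment $\sigma$ from $p$ to $u$ meets $c$ and no member of $R$. If $b\in K\setminus\{a\}$ does not meet $\sigma$, then $u$ sees $c$ in the scene of $a,b,c$, so $c$ beats $b$. Hence every member of $N_u(c)$ meets $\sigma$, and $N_u(c)\cap R=\emptyset$. It follows that $N_u(c)\notin\mathcal F$, and so $c\in K'$.

The average in-degree of the tournament restricted to a nonempty $K'$ is $(|K'|-1)/2$, and it is less than $|K|/t$. Thus $|K'|\le3|K|/t\le|K|/k^\eta$. There are at most $1/\eta+1$ rounds, each with $O(t^2)=O(k^{2\eta})$ probes. Apart from the probes, a round takes $O(k^7)$ work and $O(\log k)$ span by brute force.

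\emph{Cost.} Keep $m$ fixed during the recursion, and test all edges of a piece directly once its level $i'$ has $\ell_{i'}\le m^\eta$. By~\eqref{eq:k}, $\ell_{i'-1}\le\ell_{i'}^{1/(1+\varepsilon)}$, so the recursion has constant depth. The fan-outs $k_{i'}$ of its levels have product at most $m$, so there are $O(m^{2\eta})$ calls. Each does $O(m^\eta+m^{7\varepsilon})=O(m^\eta)$ work of its own. Constant depth and a constant number of rounds per call give $O(\log m)$ span.
\end{proof}

\subsection{Maintaining the Invariants}

In the next two lemmas, we are given a chamber with $j$ arcs whose scene consists of ready pieces of level $i$, and $m=\ell_i$. Applying Theorem~\ref{thm:ray} to each piece, we can compute a partner with $O(jm^{3\eta})$ work and $O(\log(jm))$ span.

The chords that join two different arcs $A$ and $A'$ are nested. We call the first and last of them \emph{outermost}. Our goal is to find all outermost chords. Plain binary search along $A$ fails, because a position that sees $A$ itself does not tell us which way to go. The stored skeletons remove this obstacle.

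\begin{lemma}\label{lem:search}
For different arcs $A,A'$, we can report $O(m^\eta)$ edges, among them the edges of the first and last positions of $A$ that see $A'$ (if any do), with $O(jm^{4\eta})$ work and $O(\log(jm))$ span.
\end{lemma}

\begin{proof}
By symmetry we consider only the last such position, $u^*$. Let $y$ be the first position of $A'$. If $A$ is on the frame, we report its edge. Otherwise we search recursively in an interval $I=[\alpha,\beta]\subseteq A$ that lies on a piece $a$, starting with $A$ and its piece.

If the level $i'$ of $a$ has $\ell_{i'}\le m^\eta$, report all edges of $a$. Otherwise, split $I$ at the leftmost vertex of $a$ and treat each of the at most two parts separately. By Lemma~\ref{lem:chamber}, $I$ is now also an interval in the own chamber of $a$. Marks, stretches, and cells below refer to that chamber and to $S(a)$, while $\phi$ and the cyclic order refer to the given chamber.

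Report the edges of $\alpha$, of $\beta$, and of the marks in $I$. For each end $u\in I$ of a chord of $S(a)$, compute $\phi(u)$ and call $u$
\[
\text{\emph{hidden} if }\phi(u)\in I,\qquad
\text{\emph{late} if }\phi(u)\in(\beta,y),\qquad
\text{\emph{early} if }\phi(u)\in[y,\alpha).
\]
Consider a stretch whose intersection with $I$ is $[t_1,t_2]$ with $t_1<t_2$. Call it \emph{live} unless some early $u$ has $u\ge t_2$, some late $u$ has $u\le t_1$, or $[t_1,t_2]$ lies in the closed part of $I$ between a hidden $u$ and $\phi(u)$. For each live stretch, recurse on $[t_1,t_2]$ and the child of $a$ that carries it.

\emph{The search does not lose $u^*$.} Suppose $u^*\in I$. A late $u$ has $u>u^*$, since $u^*$ is not late and the chord of a late $u<u^*$ would interleave with that of $u^*$. An early $u$ has $u\le u^*$, since otherwise (C2) would give $\phi(u)\in[y,\phi(u^*))\subseteq A'$, against the choice of $u^*$. By (C2), $u^*$ does not lie between a hidden $u$ and its partner. So either the edge of $u^*$ is reported, or $u^*$ lies strictly inside the interval $[t_1,t_2]$ of a live stretch.

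\emph{At most $12$ stretches are live.} By Lemma~\ref{lem:cell}, it is enough to show that all live stretches lie in one cell. Suppose that two of them lie on opposite closed sides of $c\in S(a)$. Let them meet $I$ in $[t_1,t_2]$ and $[t_3,t_4]$, with $t_2\le t_3$. Then $c$ has an end $u\in[t_2,t_3]$. Since both stretches are live, $u$ is neither early nor late. So it is hidden, and $\phi(u)$ lies on $a$. All edges of $a$ belong to the given scene, so $\phi(u)$ is also the partner of $u$ in the own chamber of $a$. Thus $c=\{u,\phi(u)\}$. One closed side of $c$ is the part of $I$ between $u$ and $\phi(u)$. It contains one of the two stretches, which is therefore not live, a contradiction.

The recursion has constant depth and at most $24$ branches per call, so it makes $O(1)$ calls. Each computes $O(m^{2\varepsilon})$ partners, does $O(m^\eta)$ further work, and reports $O(m^\eta)$ edges.
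\end{proof}

\begin{lemma}\label{lem:outer}
All outermost chords, which form a skeleton, can be found with $O(j^4m^{4\eta})$ work and $O(\log(jm))$ span.
\end{lemma}

\begin{proof}
We first show that every outermost chord is of one of three types:
\begin{enumerate}[label=(\roman*)]
\item it is the chord of an arc end;
\item it belongs to the junction at a vertex that names an arc end;
\item it belongs to a junction whose three chords are outermost and join three different arcs in pairs.
\end{enumerate}
Write the chord as $\{u,u'\}$, where $u$ is the last position of $A$ that sees $A'$. This is possible after exchanging the names of the arcs. If (i) fails, the successor $u_+$ of $u$ is in $A$ and the predecessor $u'_-$ of $u'$ is in $A'$. They are not partners, by the choice of $u$. Hence the face $F$ between $u$ and $u_+$ has three chords,
\[
\{u,u'\},\qquad\{u_+,z\},\qquad\{z_+,u'_-\},
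\]
where $z_+$ is the successor of $z$. By (C3) they form a junction. If $z$ is an arc end, (ii) holds. Otherwise $z$ and $z_+$ lie in one arc $A''$. It is neither $A'$ nor $A$, since $u_+$ or $z_+$ would then be a position of $A$ after $u$ that sees $A'$. The closed sides of the three chords away from $F$ miss $A''$, $A'$, and $A$, respectively. So none of the three has, on its side facing $F$, another chord joining the same two arcs. This is (iii).

Now run Lemma~\ref{lem:search} on all ordered pairs of arcs. The reported edges carry both ends of every outermost chord. Let $V$ consist of the endpoints of the reported polygon edges and the vertices that name arc ends. A junction at $v$ has a chord that ends on an edge incident to $v$, so $V$ contains the vertex of every junction in (ii) and (iii). Compute the chord of each arc end. For each $v\in V$ that has a junction in the scene, compute that junction by shooting two rays. Among all these chords, keep the first and last for each pair of different arcs.

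The searches take $O(j^3m^{4\eta})$ work. Since $|V|=O(j^2m^\eta)$, so do the rays. The selection takes $O(j^4m^\eta)$ work. Each stage has $O(\log(jm))$ span.
\end{proof}

\begin{lemma}\label{lem:record}
If the children of a piece $P$ of level $i$ are ready, its record can be built with $O(\ell_i^{5\eta})$ work and $O(\log\ell_i)$ span.
\end{lemma}

\begin{proof}
Invariant~\ref{inv:left} needs a minimum over the children. It also determines the arcs of the own chamber, whose only cut ends on the frame. Lemma~\ref{lem:outer} with $j=O(k_i)$ then gives Invariant~\ref{inv:skel}.

For Invariant~\ref{inv:table}, treat all $O(k_i^3)$ triples in parallel. Let $\Sigma$ be the set of pieces among $a,b,c$. The edge on which a cut ends is found by shooting upward from the port of the upper edge at its starting vertex. So $O(1)$ rays determine the $O(1)$ arcs of $\mathcal C(\Sigma)$ and their order. Apply Lemma~\ref{lem:outer}. For each arc $A$ on $a$ and each arc $A'$ on $b$, put into $J(a;b,c)$ the interval from the first to the last position of $A$ that sees $A'$. By (C2), every position in this interval sees $A$ or $A'$, so none sees $c$. The total work is $O(k_i^4\ell_{i-1}^{4\eta})=O(\ell_i^{5\eta})$.
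\end{proof}

\subsection{Refining the Interior}

From now on, $\phi$ refers to the whole polygon. An inner position is \emph{relevant} if it or its partner is a port. The \emph{visibility map} of $\Pi$ is the array of its at most $4n$ relevant positions in boundary order, each with its partner. This is our form of the trapezoidal decomposition. It lists the edges seen vertically from each vertex, and, in order along each edge, the vertices that see it.

A call of \textsc{Refine} receives at most $12$ closed intervals of the inner side whose union $U$ satisfies (C1)--(C3). It \emph{owns} the positions strictly inside these intervals. Its \emph{weight} $w$ is the number of ports it owns, so $U$ meets $w/2+O(1)$ edges. The first call receives the whole inner side as one interval, as Lemma~\ref{lem:chamber} allows. The partners of the two ends of that interval are found by a scan of all edges.

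Let $w_0$ be a sufficiently large constant. If $w\le w_0$, then by (C1) all relevant positions of $U$ can be found in constant time from the edges that $U$ meets. We count such a call as part of its parent. If $w>w_0$, the call proceeds as follows.
\begin{enumerate}
\item Let $i$ be the largest index with $\ell_{i+1}\le w$. Level $i$ exists because $\ell_i\le w/4<n$. Split the intervals at the ends of the pieces of level $i$. This gives a chamber whose scene is the set of pieces that $U$ meets. By (C1), partners in this scene agree with $\phi$ on $U$.
\item Find a skeleton by Lemma~\ref{lem:outer}. Compute the partners of all marks, and keep the marks that are owned and relevant.
\item Find the cells that contain a stretch, by testing stretches and marks against all skeleton chords. Call \textsc{Refine} on these cells in parallel, as Lemma~\ref{lem:cell} allows.
\item For each received interval, count the relevant positions strictly inside it, by adding the kept marks to the counts returned for its stretches. Save the marks, their partners, the cells, and the counts.
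\end{enumerate}
Every owned position is either a mark or strictly inside exactly one stretch. In the second case exactly one child owns it. So each relevant position is counted once. In the second pass, a call receives a starting index in the output for each interval. It takes prefix sums of the saved counts, writes its kept marks, and hands the remaining indices to its children. Each output entry is written once.

\begin{lemma}\label{lem:refine}
Apart from its recursive calls, a call of weight $w>w_0$ takes $O(w^{5\eta})$ work and $O(\log w)$ span, and saves $O(\sqrt w)$ words. The weights of its children sum to at most $w$, and each is at most $w^{1-\varepsilon/2}\le w/4$.
\end{lemma}

\begin{proof}
Since $\ell_{i+1}\le w<\ell_{i+2}$, the number of arcs is $j=O(w/\ell_i)=O(k_{i+1}k_{i+2})=O(w^{2\varepsilon})$. There are $O(j^2)$ marks, stretches, and cells. Step~2 takes $O(j^4w^{4\eta})$ work and the other steps take $O(j^6)$. Both are $O(w^{5\eta})$. The children own disjoint sets of ports owned by their parent. Each child meets at most $12$ arcs, so its weight is at most $24\ell_i\le24w^{1/(1+\varepsilon)}$. This gives the stated bounds when $w_0$ is large enough.
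\end{proof}

\subsection{Work, Span, and Cache Analysis}

\begin{theorem}\label{thm:map}
Algorithm~\ref{alg:map} is deterministic, race-free, and cache-oblivious. It computes the visibility map of a simple $n$-gon with $O(n)$ work and $O(\log n)$ span. If $M\ge B^{1+\tau}$, its serial cache complexity is $O(1+n/B)$.
\end{theorem}

\begin{proof}
\emph{Span.} The records take $O(\log n+\sum_i\log\ell_i)$ span. This is $O(\log n)$, because $\log_2\ell_{i+1}\ge(1+\varepsilon)\log_2\ell_i$. Along a chain of calls of \textsc{Refine}, the values $\log w$ decrease geometrically by Lemma~\ref{lem:refine}. So both passes have $O(\log n)$ span as well.

\emph{Work and layout.} The records take $\sum_i\lceil n/\ell_i\rceil\,O(\sqrt{\ell_i})=O(n)$ work and space. Let $f(w)=2w-\sqrt w$. If a call of weight $w$ has children of weights $w_r\le w/4$, then $\sqrt{w_r}\ge2w_r/\sqrt w$, and therefore
\begin{equation}\label{eq:pot}
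\sum_r f(w_r)\le\Bigl(2-\frac2{\sqrt w}\Bigr)\sum_r w_r\le f(w)-\sqrt w .
\end{equation}
By induction, a call and its descendants do $O(f(w))=O(w)$ work. For a large constant $C$, we give each call a contiguous workspace of $Cf(w)$ words. By~\eqref{eq:pot}, it holds the workspaces of the children and the saved data of the call. Parallel tasks write to disjoint records, workspaces, and output entries, and they read a record only after it is complete. So there are no races.

\emph{Cache misses.} We may assume that $M$ exceeds a suitable constant, since otherwise $B=O(1)$ and the work bound suffices. Let $c>0$ be a small constant. If $n\le cM$, the whole computation fits in the cache and incurs $O(1+n/B)$ misses. Assume that $n>cM$.

Consider a call of weight $w$ that works at level $i$, together with its descendants, in either pass. They use only pieces of level at most $i$ that lie in the scene of the call. Since positions carry their own coordinates, they touch only
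\begin{itemize}
\item $O(1)$ ranges of the input and of the output, of total length $O(w)$;
\item for each level $i'\le i$, $O(1)$ ranges of records, of total length $O(w/\sqrt{\ell_{i'}})$;
\item their workspace, $O(w)$ consecutive words of the stack, and a prefix of the table of levels.
\end{itemize}
These are $O(\log w)$ ranges of total length $O(w)$, so they occupy $O(w/B+\log w)$ blocks. Say that the call is \emph{small} if $w\le cM$ and \emph{large} otherwise. As $M/B\ge M^{\tau/(1+\tau)}$, a small call fits in the cache and incurs $O(w/B+\log w)$ misses.

The maximal small calls own disjoint sets of ports, so their terms $w/B$ sum to $O(n/B)$. Charge their terms $\log w$ to their parents, and let every instruction of a large call be a miss. A large call of weight $w$ then pays $O(w^{5\eta}\log w)=O(w^{10\eta})$. By the choice of $\eta$, this is $O(w^{-1/(1+\tau)})$ per owned port. The large calls that own a given port form a chain, with weights above $cM$ that fall by a factor of at least $4$. So a port pays $O(M^{-1/(1+\tau)})=O(1/B)$ in total.

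The same argument applies to the records, with $\ell_i$ in place of $w$. Making a piece with $\ell_i\le cM$ ready incurs $O(\ell_i/B+\log\ell_i)$ misses. The loop over the top-level pieces and the larger pieces pay
\[
O(n^{10\eta})+\sum_{\ell_i>cM}\lceil n/\ell_i\rceil\,O(\ell_i^{10\eta})=O(n/B).\qedhere
\]
\end{proof}

\subsection{Additional Cache Misses from Work-Stealing}

\begin{corollary}
Under work stealing with private tall LRU caches, Algorithm~\ref{alg:map} incurs $O(1+n/B+sM/B)$ cache misses, not counting false sharing, where $s$ is the number of steals.
\end{corollary}

\begin{proof}
The analysis above uses only that a task which fits in the cache loads each of its blocks at most once, so it holds for LRU. Acar, Blelloch, and Blumofe~\cite{ABB} show that a race-free fork-join computation incurs $O(M/B)$ misses per steal beyond those of its serial execution.
\end{proof}

\section{An Optimal \texorpdfstring{$O(\log n)$}{O(log n)} Span Algorithm for Triangulation}\label{sec:tri}

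The classical route from trapezoids to triangles goes through monotone polygons~\cite{FM,CI}, and Berkman, Schieber, and Vishkin~\cite{BSV} triangulate those by finding nearest smaller values. We follow this route, and we obtain the nearest smaller values from a second visibility map. All other steps are scans, prefix sums, and filters, which take $O(n)$ work, $O(\log n)$ span, and $O(1+n/B)$ cache misses without races~\cite{BGS}.

\begin{theorem}\label{thm:tri}
For every fixed $\tau>0$, there is a deterministic, race-free, cache-oblivious binary fork-join algorithm that takes the vertices of a simple $n$-gon in boundary order and outputs the $n-2$ vertex triples of a triangulation. It has $O(n)$ work, $O(\log n)$ span, and, if $M\ge B^{1+\tau}$, serial cache complexity $O(1+n/B)$.
\end{theorem}

\begin{proof}
\emph{Mountains.} For an edge $e$, list its first endpoint, then the vertices joined to the relative interior of $e$ by a vertical segment inside $\Pi$, in order along $e$, and then its last endpoint. This $x$-monotone chain and $e$ bound the \emph{mountain} of $e$, which is empty if the list has only two entries.

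The mountains partition $\Pi$. Indeed, each trapezoid of the vertical decomposition has exactly one vertex of $\Pi$ on its left side and one on its right side. The segment between them is an edge or a diagonal, and it splits the trapezoid into a part along its top edge and a part along its bottom edge, one of which may be empty. The parts along $e$ form the mountain of $e$.

The list for $e$ is already present in the visibility map. Replace each entry on $e$ by its naming vertex, and remove consecutive repetitions. So Theorem~\ref{thm:map} and a filter give the concatenation $q_1,\dots,q_N$ of all the lists, where $N\le4n$.

\emph{Triangles.} Let $h_r$ be the area of the triangle spanned by $q_r$ and the edge of its list. It is zero for the two ends of a list and positive for the other entries. Order the entries by the \emph{key} $(h_r,r)$, lexicographically. For $h_r>0$, let $\lambda(r)<r$ and $\rho(r)>r$ be the nearest indices with a smaller key. Both lie in the same list as $r$. We output the triangles $q_{\lambda(r)}q_rq_{\rho(r)}$.

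To see that they triangulate a mountain, delete the inner vertices of its chain in decreasing order of key. When $q_r$ is deleted, its neighbors are $q_{\lambda(r)}$ and $q_{\rho(r)}$. Every index $s$ strictly between these two has $h_s\ge h_{\lambda(r)}$ and $h_s>h_{\rho(r)}$. So $q_s$ lies strictly beyond the segment $q_{\lambda(r)}q_{\rho(r)}$, as seen from $e$. That segment is therefore a diagonal or $e$ itself, and the deletion cuts a nondegenerate triangle off the current mountain.

\emph{Nearest smaller keys.} Apply Theorem~\ref{thm:map} to the simple polygon
\[
(-1,0),\ (h_1,1),\ (h_2,2),\ \dots,\ (h_N,N),\ (-1,N+1).
\]
Our tie-breaking rule orders the vertices $(h_r,r)$ from left to right by key. If entry $r+1$ has a smaller key than entry $r$, then $\rho(r)=r+1$. Otherwise the edge from vertex $r$ to vertex $r+1$ leaves to the right, and its inner port at vertex $r$ points up. The chain is $y$-monotone, so this ray first hits the edge from vertex $\rho(r)-1$ to vertex $\rho(r)$. The index $\lambda(r)$ is found symmetrically. Let each vertex $(h_r,r)$ carry the name of $q_r$. Then filtering the ports from the second map and scanning them gives all the triangles.
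\end{proof}

The first step of this proof also connects simple polygons to the presorted setting of~\cite{BCTZ}. Take the boundary chain that runs counterclockwise from the rightmost to the leftmost vertex. Close it into a simple polygon by joining its ends to a horizontal edge that lies above $\Pi$ and extends past it on both sides. The mountain of this edge lists, sorted by $x$, a set of vertices that includes the upper hull of $\Pi$. The presorted hull algorithm can then be applied to these vertices.

\section{A Linear-I/O Algorithm without a Tall Cache}\label{sec:io}

When $B$ is known, we can start the hierarchy from chains that fill a constant fraction of a block, and treat each such chain as a single object. Only Lemma~\ref{lem:outer} needs a new argument, since we can no longer afford a ray from every reported vertex.

\begin{theorem}\label{thm:io}
In the external memory model with any $M\ge2B$, a simple $n$-gon given in boundary order can be triangulated deterministically with $O(1+n/B)$ I/Os.
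\end{theorem}

\begin{proof}
By the proof of Theorem~\ref{thm:tri}, it suffices to compute a visibility map. Let $c$ be a large constant. If $B<c$, the work bound of Theorem~\ref{thm:map} is enough. Otherwise let $b=\lfloor B/c\rfloor$ and $\eta=1/20$. The pieces of level $0$ are now \emph{atoms} of $b$ consecutive edges. A piece of level $i$ has $\ell_i$ atoms, and we use the levels with $b\ell_i<n$.

A \emph{step} is a word operation, a transfer of $O(b)$ consecutive words, or any computation on $O(1)$ atoms in $O(b)$ space. With one block of the cache for transfers and one for data, a step costs $O(1)$ I/Os. We run the algorithm serially and count steps.

Lemmas~\ref{lem:chamber} and~\ref{lem:cell} are unchanged. Theorem~\ref{thm:ray} holds for steps, since shooting a ray at an atom is one step. Lemma~\ref{lem:search} holds too, if it reports atoms in place of edges.

In Lemma~\ref{lem:outer}, the searches now report a set $E$ of $O(j^2m^\eta)$ atoms. We still put the vertices that name arc ends into $V$, and we choose the rest of $V$ as follows. For every set of at most four atoms of $E$ and every three different arcs, load the atoms. Add each vertex that has, in the scene of these atoms alone, a junction with a chord end in each of the three arcs. A junction of type (iii) involves at most four edges, all on atoms of $E$ or on the frame. It is also a junction in the scene of those atoms, so its vertex is added.

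Each choice of atoms and arcs adds only $O(1)$ vertices. Indeed, an arc meets the chosen atoms and the frame in at most four intervals. The chords of a junction bound a connected region, and the regions of different vertices are disjoint. Suppose that three junctions had ends in the same three intervals, one from each arc. Move each interval slightly off its edges, toward its own side, so that the three become disjoint curves. These curves and the three regions would give a plane drawing of $K_{3,3}$. So at most $2\cdot4^3$ vertices are added.

Thus $|V|=O(j^{11}m^{4\eta})$, and Lemma~\ref{lem:outer} holds with $O(j^{13}m^{7\eta})$ steps. A record of level $i$ takes $O(\sqrt{\ell_i})$ steps, and all records together take $O(1+n/b)$.

In \textsc{Refine}, let the weight $w$ be the number of owned ports divided by $b$. A call with $w\le w_0$ meets $O(1)$ atoms and writes $O(b)$ entries to at most $12$ ranges. It takes $O(1)$ steps in each pass, if it recomputes its entries in the second pass. Any other call has $j=O(w^{2\varepsilon})$ and takes $O(w^{26\varepsilon+7\eta})=O(\sqrt w)$ steps of its own. The bounds of Lemma~\ref{lem:refine} on the weights of its children still hold. By~\eqref{eq:pot}, the total is $O(1+n/b)=O(1+n/B)$ steps.
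\end{proof}

\section{Conclusion}

With a tall cache, triangulating a simple polygon has the same asymptotic work, span, and serial cache complexity as copying it, and neither randomness nor atomic instructions are needed. When the block size is known, a linear number of I/Os suffices without a tall cache. We do not know whether the cache-oblivious bound can be reached without a tall cache. It would also be interesting to extend the result to polygons with holes, matching the work bound of Chan~\cite{Chan}, and to find a version with practical constants.

\end{document}
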